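# Tsallis Reinforcement Learning on Independent Tasks: The Price of a Non-Additive Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Tsallis Markov decision processes (MDPs) made of several independent tasks, with independent transitions and additive rewards. With the Shannon entropy, or with no entropy, the tasks can be solved one at a time. We show that for every other rational entropic index $q>0$ the problem is EXP-hard, even with two actions per task, so no polynomial-time algorithm exists. We then determine how well it can be approximated. For $q>1$ and $K$ actions per task, a concave program yields local policies that are optimal up to a factor $(1-e^{-p})/p$ in the entropy coefficient, where $p=1-K^{1-q}$. This holds for all $K\ge3$ when $q\ge2$, and for all large $K$ when $1<q<2$. No local policy can guarantee a better factor, and achieving one by any method is NP-hard. For $q<1$ and $d$ tasks, even a factor $d^{-1+\delta}$ is NP-hard. We also find the sharp constant comparing the Tsallis entropy of a distribution with that of the product of its marginals.

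## 1 Introduction

Maximum entropy reinforcement learning (RL) is often applied to systems with many action coordinates, such as the joints of a robot or the members of a team. The joint action space is then exponentially large, and the policy is usually modeled as a product over coordinates [1]. For the Shannon entropy this loses nothing when the coordinates control independent tasks: the optimal policy is a product, and the optimal value is a sum.

Lee et al. [2] replaced the Shannon entropy by the Tsallis entropy with an arbitrary entropic index $q>0$. They showed that the Bellman equation, policy iteration and value iteration extend to every index, and their actor again samples the action coordinates independently. However, the Tsallis entropy is not additive. It couples tasks that have nothing else in common. In this paper, we ask how strong this coupling is: can independent tasks still be solved separately, or at least efficiently?

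Hardness results are known for MDPs whose parts interact through their dynamics [3] or through a shared action budget [4]. Transition-independent MDPs with coupled rewards have also been studied [5, 6], and greedy approximations are known when the joint reward is submodular [7, 8]. In our setting the dynamics, action sets and rewards all separate. The only coupling is a function of the action *distribution*, and it can favor correlated play. On the information-theoretic side, the Tsallis entropy is subadditive for $q>1$ [9, 10], and its failure of additivity on product distributions has been bounded [11]. We are not aware of earlier results on the cost of this coupling in planning.

The answer has three regimes, summarized below for $d$ tasks. The approximation factor is defined in Section 2.2, and $c_q$ and $K_q$ in Section 3.

| | $0<q<1$ | $q=1$ | $q>1$ |
|---|---|---|---|
| Worst-case fraction of entropy kept by the product of marginals | $0$ | $1$ | $c_q$ |
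| Computing the optimal value | EXP-hard | polynomial | EXP-hard |
| Best factor in time polynomial in size and horizon, if P $\ne$ NP | at most $d^{-1+\delta}$ | $1$ | $(1-e^{-p})/p$ for $K\ge K_q$ |

Several ideas come from combinatorial optimization. The constant $(1-e^{-p})/p$ is the threshold that Barman, Fawzi and Fermé [12] found for vehicle-target assignment, a static coverage problem. The surrogate $1-e^{-x}$ appears in convex rounding [13], and Theorem 3 is an adaptivity gap in the sense of [14]. The main new step for $q>1$ is an entropy inequality (Theorem 2). It shows that the coverage constant survives when the competing policy may correlate its actions arbitrarily.

## 2 Background

### 2.1 Tsallis Entropy and Tsallis MDPs

The Tsallis entropy of a distribution $P$ on a finite set is
$$S_q(P)=\frac{1-\sum_aP(a)^q}{q-1},$$
with the Shannon entropy at $q=1$. It is nonnegative, concave, and maximal at the uniform distribution. For $q>1$ we write $T(P)=1-\sum_aP(a)^q\in[0,1]$, so that
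$$1-T(P_1\otimes\dots\otimes P_d)=\prod_i\big(1-T(P_i)\big).\tag{1}$$

Consider a finite MDP with discount $\gamma$ and horizon $H=1/(1-\gamma)$. Policies may depend on time. With $J(\pi)$ the expected discounted return, the Tsallis MDP with coefficient $\alpha>0$ has objective and optimal value
$$W_\alpha(\pi)=J(\pi)+\alpha\,\mathbb E\sum_{t\ge0}\gamma^tS_q(\pi_t(\cdot|s_t)),\qquad V(\alpha)=\max_\pi W_\alpha(\pi).$$
The maximum is attained, and Tsallis value iteration converges to it at rate $\gamma$ [2].

### 2.2 Independent Tasks

A *task* $i\in\{1,\dots,d\}$ is a finite MDP with initial distribution $\mu_i$, transition kernel $\mathsf P_i$, reward $r_i(s_i,a_i)$, and at most $K$ actions at each state. Action sets may depend on the state; Appendix D shows that this is inessential.

The *product* of the tasks has states $(s_1,\dots,s_d)$, actions $(a_1,\dots,a_d)$, independent initial states and transitions, and reward $\sum_ir_i(s_i,a_i)$. The entropy is that of the joint action. A policy is *local* if $\pi_t(a|s)=\prod_i\pi_{i,t}(a_i|s_i)$.

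**Definition 1.** Let $c\in(0,1]$. A policy is *$c$-optimal* if $W_\alpha(\pi)\ge V(c\alpha)$. A *$c$-approximation algorithm* receives an accuracy $\varepsilon$ and returns a number in $[V(c\alpha)-\varepsilon,\;V(\alpha)+\varepsilon]$.

Thus the objective of a $c$-optimal policy is at least the full return of any other policy plus a fraction $c$ of that policy's entropy bonus. Guarantees of this form are used in [15]. The definition is unaffected by shifting the rewards. For nonnegative rewards it implies $W_\alpha(\pi)\ge cV(\alpha)$.

In computational statements, $q$ is a fixed rational number. The input lists the tasks, $\alpha$ and $\gamma$, with all numbers in binary.

## 3 Bandit with Independent Tasks

We begin with a single decision, where the objective is $\mathbb E_{a\sim P}\sum_ir_i(a_i)+\alpha S_q(P)$. Let $P_i$ be the marginals of $P$, and let $P^\otimes$ be their product. Replacing $P$ by $P^\otimes$ preserves the expected reward and cannot lower the Shannon entropy. For other indices it can lower the entropy. For $q>1$, define
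$$c_q=\min_{0<\lambda\le1}\frac{1-e^{-q\lambda}}{1-(1-\lambda)^q}.$$

**Theorem 1.** *Over all $d$, and all distributions $P$ on a product of $d$ finite sets other than point masses,*
$$\inf\frac{S_q(P^\otimes)}{S_q(P)}=\begin{cases}0,&0<q<1,\\1,&q=1,\\c_q,&q>1.\end{cases}$$
*Hence, for $q>1$, every product bandit has a $c_q$-optimal product policy. For $1<q\le2$, no larger constant has this property.*

For example, $c_{1.2}\approx0.70$, $c_{1.5}\approx0.76$ and $c_2\approx0.83$. Since $1-1/e\le c_q\le1-e^{-q}$, the infimum is discontinuous on both sides of $q=1$. An index close to one need not behave like the Shannon entropy when there are many tasks.

### 3.1 Bounded Action Sets

For MDPs we need an inequality that can be averaged over random states. For $q>1$ and $K\ge2$, let
$$p=1-K^{1-q},\qquad\beta=\frac{1-e^{-p}}{p},\qquad K_q=\begin{cases}3^{q/(q-1)^2},&1<q<2,\\3,&q\ge2.\end{cases}$$
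Here $p/(q-1)$ is the largest entropy of one task, the quantity that appears in the performance bound of [2].

**Theorem 2.** *Let $q>1$, and let $P$ be a distribution on a product of sets of size at most $K$. Then*
$$1-\exp\Big(-\sum_iT(P_i)\Big)\ge c\,T(P)\tag{2}$$
*holds with $c=1-1/e$. If $K\ge K_q$, it holds with $c=\beta$.*

A single uniform coordinate gives equality for $c=\beta$. Some restriction on $K$ is necessary for this constant: by (1), inequality (2) forces $c\le c_q$, and $\beta>c_q$ when $K$ is fixed and $q$ is close to one. Both theorems are proved in Appendix A.

## 4 Local Policies in Tsallis MDPs

In this section $q>1$. We set $c=\beta$ if $K\ge K_q$, and $c=1-1/e$ otherwise.

### 4.1 Performance Bounds

**Theorem 3.** *Every product of tasks has a $c$-optimal local policy. Conversely, for every $K\ge2$ and $c'>\beta$, some product has no $c'$-optimal local policy.*

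The factor does not depend on the number of tasks, their state spaces or the discount. For the sparse index $q=2$ with three actions per task, it is exactly $\frac32(1-e^{-2/3})\approx0.73$.

### 4.2 A Concave Program

Let $\rho_{i,t}(s,a)\ge0$ be state-action visitations of task $i$ at time $t$, and let $\rho_{i,t}(s)=\sum_a\rho_{i,t}(s,a)$. The flow constraints are
$$\rho_{i,0}(s)=\mu_i(s),\qquad\rho_{i,t+1}(s')=\sum_{s,a}\mathsf P_i(s'|s,a)\rho_{i,t}(s,a).\tag{3}$$
Each solution defines a local policy $\pi^\rho_{i,t}(a|s)=\rho_{i,t}(s,a)/\rho_{i,t}(s)$, chosen arbitrarily where $\rho_{i,t}(s)=0$. Put
$$x_{i,t}=\sum_s\rho_{i,t}(s)\,T(\pi^\rho_{i,t}(\cdot|s)),\qquad x_t=\sum_ix_{i,t}.$$
We maximize
$$F(\rho)=\sum_{t\ge0}\gamma^t\Big[\sum_i\langle r_i,\rho_{i,t}\rangle+\frac{\alpha}{q-1}\big(1-e^{-x_t}\big)\Big].\tag{4}$$

**Theorem 4.** *Maximizing (4) subject to (3) gives a $c$-approximation algorithm, together with a local policy satisfying $W_\alpha(\pi)\ge V(c\alpha)-\varepsilon$. The running time is polynomial in the input size, $H$ and $\log(1/\varepsilon)$.*

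The solution has a simple form. At a maximizer of (4), each task solves its own Tsallis MDP with the shared, time-varying coefficient $\alpha_t=\alpha e^{-x_t}$. The proofs are in Appendix B.

## 5 Computational Hardness

### 5.1 Computing the Optimal Value

For $q=1$, subadditivity of the Shannon entropy makes $V(\alpha)$ the sum of the values of the tasks. Each of these is the optimum of a concave program over visitations [2], so $V(\alpha)$ can be computed in time polynomial in the input size and $\log(1/\varepsilon)$. No other index allows this.

**Theorem 5.** *For every rational $q>0$ with $q\ne1$, computing $V(\alpha)$ within an additive error $0.1$ is EXP-hard, even for $K=2$. It is PSPACE-hard when $H$ is polynomially bounded.*

*Proof sketch.* Suppose that two tasks each have a spare action exactly when a bit of their own state equals one. The entropy bonus then contains the product of the two bits, with a nonzero coefficient whenever $q\ne1$. Local rewards cancel the other terms. Over successive time steps, these products check every wire of a circuit, and the circuit runs the verifier of an interactive proof. The full proof is in Appendix C.1.

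Value iteration on the explicit product takes exponential time, so the EXP bound is tight. By the time hierarchy theorem, no polynomial-time algorithm exists. This conclusion needs no complexity assumption.

### 5.2 Approximating the Optimal Value

**Theorem 6.** *For $q>1$, $K\ge2$ and $c'>\beta$, $c'$-approximation is NP-hard, even with zero rewards, deterministic transitions and polynomially bounded $H$.*

Thus, for $K\ge K_q$, the concave program achieves the best factor possible in polynomial time unless P $=$ NP. Observing the joint state and correlating the actions do not improve the worst-case guarantee.

**Theorem 7.** *For $0<q<1$ and $\delta\in(0,1)$, $d^{-1+\delta}$-approximation is NP-hard, even with $K=2$, $\gamma=1/2$, zero rewards and deterministic transitions.*

The two sides of $q=1$ differ for a simple reason. For $q>1$, a few randomizing tasks collect most of the bonus at a time step, which leads to a covering problem. For $q<1$, the bonus grows exponentially with the number of tasks that randomize together, which leads to an independent set problem.

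## 6 Conclusion

Among Tsallis MDPs with rational index, only the Shannon case allows independent tasks to be solved in polynomial time. For $q>1$ and $K\ge K_q$, the price of local control and the threshold of efficient approximation are the same number, $(1-e^{-p})/p$. For $q<1$, no constant factor is achievable unless P $=$ NP.

For $q>1$ and $K<K_q$, we have only placed both quantities in $[1-1/e,\beta]$. It also remains open whether a constant factor can be achieved in time polynomial in $\log H$.

## Appendix A. Entropy Inequalities

For $q>1$, let $g(u)=1-(1-u)_+^q$ on $[0,\infty)$. This function is nondecreasing and concave with $g(0)=0$, so it is subadditive. Given $P$, put
$$u_i=1-\|P_i\|_q,\qquad U=\sum_iu_i,\qquad x=\sum_iT(P_i)=\sum_ig(u_i).$$
The following lemma is the classical case of an inequality of Audenaert [10].

**Lemma 1.** $T(P)\le g(U)\le\min(1,x)$.

*Proof.* The function $f_i=(P_i/\|P_i\|_q)^{q-1}$ takes values in $[0,1]$, has unit $\ell_{q/(q-1)}$ norm, and has mean $\|P_i\|_q$ under $P_i$. The product $\prod_if_i(a_i)$ also has unit norm. By Hölder's inequality,
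$$\|P\|_q\ge\mathbb E_P\prod_if_i(a_i)\ge1-\sum_i\mathbb E_P[1-f_i(a_i)]=1-U.$$
This is the first inequality. The second follows from $g\le1$ and subadditivity. ∎

### A.1 Proof of Theorem 1

For $q=1$, the claim is subadditivity of the Shannon entropy, with equality for product distributions.

For $q<1$, mix the point mass at $0\in\{0,1\}^d$ with the uniform distribution, giving the latter weight $\lambda$. As $\lambda\to0$,
$$(1-q)S_q(P)\sim(2^d-1)(\lambda2^{-d})^q,\qquad(1-q)S_q(P^\otimes)\sim d(\lambda/2)^q.$$
The ratio tends to $d\,2^{q(d-1)}/(2^d-1)$, which vanishes as $d\to\infty$.

For $q>1$, equation (1) and Lemma 1 give
$$T(P^\otimes)=1-\prod_i(1-u_i)^q\ge1-e^{-qU}\ge c_q\,g(U)\ge c_q\,T(P).$$
For sharpness, let $\lambda$ attain the minimum defining $c_q$. Let $Q_d$ put mass $1-\lambda$ on $0\in\{0,1\}^d$ and mass $\lambda/d$ on each unit vector. As $d\to\infty$,
$$T(Q_d)=g(\lambda)-\lambda^qd^{1-q}\to g(\lambda),$$
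$$T(Q_d^\otimes)=1-\big[(1-\lambda/d)^q+(\lambda/d)^q\big]^d\to1-e^{-q\lambda}.$$
This identifies the infimum. If $P$ is optimal for the coefficient $c_q\alpha$, then $P^\otimes$ is $c_q$-optimal.

Finally, let $1<q\le2$. Take $\alpha=q-1$, binary actions, and $r_i(a_i)=-wa_i$ with $w=qe^{-q\lambda}$. For $y\in[0,1]$,
$$\|(1-y,y)\|_q\ge(1-2y+2y^2)^{1/2}\ge e^{-y}.$$
Hence a product policy with $\sum_iP_i(1)=\Lambda$ has objective at most $1-e^{-q\Lambda}-w\Lambda$. This is maximal at $\Lambda=\lambda$, where it equals $c_qg(\lambda)-w\lambda$. On the other hand, $Q_d$ gives $V(c'\alpha)\ge c'g(\lambda)-w\lambda-o(1)$. So for $c'>c_q$ and large $d$, no product policy is $c'$-optimal. ∎

### A.2 Proof of Theorem 2

Lemma 1 gives $1-e^{-x}\ge1-e^{-T(P)}$. Since $(1-e^{-y})/y$ is decreasing, this proves (2) with $c=1-1/e$. It also proves (2) with $c=\beta$ whenever $T(P)\le p$.

Now assume $K\ge K_q$. Let $\kappa=K^{(1-q)/q}$ and $\bar u=1-\kappa$. Then $0\le u_i\le\bar u$ and $g(\bar u)=p$. The assumption implies $p\ge2/3$, so
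$$\beta\le\tfrac32(1-e^{-2/3})<0.73,\qquad1/\beta-1>0.36.$$

Write $U=k\bar u+v$, with $k$ an integer and $0\le v<\bar u$. By concavity, moving two of the $u_i$ apart with their sum fixed, until one reaches $0$ or $\bar u$, does not increase $\sum_ig(u_i)$. Repeating this gives
$$x\ge kp+g(v).$$

If $k=0$, then $T(P)\le g(U)\le p$, a case already settled. If $k\ge2$, then $1-e^{-x}\ge1-e^{-4/3}>0.73>\beta$, and (2) follows.

For $k=1$, by Lemma 1 it suffices to show that
$$\phi(v):=p+g(v)+\ln\big(1-\beta g(\bar u+v)\big)\ge0.$$
We have $\phi(0)=0$, and $\phi$ is nondecreasing for $v\ge\kappa$. For $v<\kappa$, put $y=\kappa-v$ and $z=y/(1-v)\le\kappa$. Then
$$\phi'(v)=q(1-v)^{q-1}-\frac{\beta qy^{q-1}}{1-\beta+\beta y^q},$$
which is nonnegative exactly when $z^{q-1}-y^q\le1/\beta-1$. It is therefore enough to prove $z^{q-1}-y^q\le0.36$.

If $q<2$, then $z^{q-1}\le\kappa^{q-1}\le1/3$ by the choice of $K_q$.

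If $q\ge2$, then $1-\kappa\ge1-3^{-1/2}>0.42$. Also $(1-z)\sqrt z\le2/(3\sqrt3)<0.385$. Hence
$$y=\frac{(1-\kappa)z}{1-z}\ge1.09\,z^{3/2}.$$
Let $\zeta=z^{q-1}$. Since $3q/2\le3(q-1)$, we get $y^q\ge1.09^2\zeta^3$. Therefore
$$z^{q-1}-y^q\le\max_{\zeta\ge0}\big(\zeta-1.09^2\zeta^3\big)=\frac{2}{3\sqrt3\cdot1.09}<0.36.\qquad∎$$

## Appendix B. Local Policies

**Lemma 2.**

(a) *Every solution $\rho$ of (3) satisfies $W_\alpha(\pi^\rho)\ge F(\rho)$.*

(b) *For every policy $\pi$ on the product, its task visitations $\rho$ solve (3) and satisfy $F(\rho)\ge W_{c\alpha}(\pi)$.*

*Proof.* (a) Under $\pi^\rho$ the tasks evolve independently. By induction on $t$, their visitations are $\rho$. The reward terms therefore agree. By (1) and independence,
$$\mathbb E\,T(\pi^\rho_t(\cdot|s_t))=1-\prod_i(1-x_{i,t})\ge1-e^{-x_t}.$$

(b) The law of the next state of task $i$ depends only on its own state and action. So (3) holds, and the reward terms again agree.

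Let $Q_{i,t}$ be the $i$th marginal of $\pi_t(\cdot|s_t)$, and let $X_t=\sum_iT(Q_{i,t})$. We have $\pi^\rho_{i,t}(\cdot|s_{i,t})=\mathbb E[Q_{i,t}\mid s_{i,t}]$, so concavity of $T$ gives $x_t\ge\mathbb EX_t$. By Jensen's inequality and Theorem 2,
$$1-e^{-x_t}\ge\mathbb E\big[1-e^{-X_t}\big]\ge c\,\mathbb E\,T(\pi_t(\cdot|s_t)).$$
Summing with weights $\gamma^t$ proves the claim. ∎

In the constructions below, a task is *free* at a state if it has $K$ actions there, all with the same reward and transition. Unless stated otherwise, a task has one action. Each task keeps its own clock as part of its state. If $j$ tasks are free and the others have one action, uniform play is optimal, and its entropy is $(1-K^{(1-q)j})/(q-1)$.

### B.1 Proof of Theorem 3

For the first claim, apply Lemma 2 to an optimal policy for the coefficient $c\alpha$.

For the converse, let $\alpha=q-1$, $w=pe^{-p}$ and $\delta\in(0,1)$. At time $i-1$, task $i$ chooses whether to make an attempt. An attempt succeeds with probability $\delta$, and the state records both the choice and the outcome. From time $d$ on, a task that made an attempt receives $-w\delta$ per step, and a task that succeeded is free. The first $d$ steps contribute between $0$ and $d$ to the objective.

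Under a local policy, the set of tasks that make an attempt is independent of the outcomes. Given $j$ attempts, the number of successes $Z$ is binomial with parameters $j$ and $\delta$. The expected objective per step from time $d$ on is then at most
$$\mathbb E[1-(1-p)^Z]-w\delta j=1-(1-p\delta)^j-w\delta j\le\max_{y\ge0}\big(1-e^{-p_\delta y}-wy\big),$$
where $p_\delta=-\ln(1-p\delta)/\delta$. As $\delta\to0$ we have $p_\delta\to p$, and the maximum tends to $1-e^{-p}-w=\beta p-w$.

A joint policy can instead stop making attempts after the first success. It makes at most $1/\delta$ attempts in expectation. With coefficient $c'\alpha$, it earns at least $c'p(1-(1-\delta)^d)-w$ per step from time $d$ on.

Choosing $\delta$ small, then $d$ large, then $\gamma$ close to one proves the claim. ∎

### B.2 Proof of Theorem 4

Each $x_{i,t}$ is a sum of perspectives of the concave function $T$, so it is concave in $\rho$. Its partial derivatives are bounded by $q$ in absolute value. Since $1-e^{-x}$ is increasing and concave, $F$ is concave.

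Each bracket in (4) is bounded in absolute value by $B=\sum_i\|r_i\|_\infty+\alpha/(q-1)$. Choose the least $N$ with $\gamma^NHB\le\varepsilon/4$, and let $F_N$ be the sum over $t<N$. Then $F_N$ is a concave Lipschitz function on a rational polytope of polynomial size, and it can be evaluated to any precision in polynomial time.

The ellipsoid method [16], applied within the affine hull of the polytope, finds a feasible $\rho$ whose value is within $\varepsilon/4$ of $\max F_N$. Continue its policy arbitrarily after time $N$. Lemma 2 gives
$$V(c\alpha)-3\varepsilon/4\le F(\rho)\le W_\alpha(\pi^\rho)\le V(\alpha).$$
Return $\pi^\rho$ and the value $F_N(\rho)$, computed within $\varepsilon/4$. ∎

To verify the description of a maximizer $\rho^*$ in Section 4.2, take any feasible $\rho$. Along the segment from $\rho^*$ to $\rho$, each $x_t$ lies above its chord. Substituting the chord into (4) and differentiating at $\rho^*$ shows that $\rho^*$ maximizes
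$$\sum_i\sum_t\gamma^t\Big[\langle r_i,\rho_{i,t}\rangle+\frac{\alpha e^{-x_t^*}}{q-1}\,x_{i,t}\Big].$$
This objective separates over the tasks.

## Appendix C. Hardness

### C.1 Proof of Theorem 5

Fortnow and Lund [17] proved that every language in EXP has a public-coin interactive proof whose verifier uses polynomial space and exponential time. Given an input, we can therefore construct in polynomial time a circuit $C$ of fan-in two for one step of the verifier,
$$z'=C(z,b,\xi).$$
Here $z\in\{0,1\}^n$ is the configuration, $b$ is a bit from the prover, and $\xi$ is a fresh public coin. The first bit of $z$ indicates acceptance, and halting configurations are fixed points. Every run halts within $N$ steps, where $\log N$ is polynomial. The best prover is accepted with probability at least $2/3$ on yes-inputs and at most $1/3$ on no-inputs. We may assume that every output of $C$ comes from a gate.

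**Step 1: tasks with pairwise penalties.** Time is divided into rounds of $L$ steps: three *writing steps*, followed by *test steps*. There are $D$ tasks, as follows.

- A prover task chooses $b$ in the first step.
- A coin task draws $\xi$ in the transition of the first step.
- For each gate, a task chooses its two claimed input bits in the second and third steps. Its output bit is computed from them.
- For each $j\le n$, a memory task holds bits $(z_j,z_j')$. In the second step it copies $z'_j$ into $z_j$ and chooses a new $z_j'$. Initially, $z'$ is the starting configuration.

Each wire of $C$ requires a bit $e$ of one task to equal a bit $e'$ of another. Equivalently, it requires $e(1-e')=0$ and $(1-e)e'=0$. Give each such condition its own test step. Every test then has the form $xy=0$, where $x$ and $y$ are bits determined by the states of two different tasks.

The first memory task pays a prize of $1$, once only, at the last step of the first round in which $z_1'=1$. Let $\widetilde V$ be the optimal *unregularized* value when every test step also carries the penalty $-2xy$. Set $H=10LN$, so that $\gamma^{LN}\ge0.9$.

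On a yes-input, follow the best prover and write all bits correctly. This gives $\widetilde V\ge0.6$.

On a no-input, a trajectory has positive return only if it earns the prize and fails no test up to that time. Such a trajectory has return at most $1$ and describes an accepting run. Every policy defines a prover, so $\widetilde V\le1/3$.

**Step 2: the entropy produces the penalties.** Let $K=2$, $\theta=2^{1-q}$ and $\sigma(j)=(1-\theta^j)/(q-1)$. Add $m$ auxiliary tasks, of which $m_{\rm w}$ are free at writing steps and $m_{\rm t}$ are free at test steps. Take
$$(m_{\rm w},m_{\rm t})=\begin{cases}(m,0),&q>1,\\(0,m),&q<1,\end{cases}\qquad\alpha=\frac{2|q-1|}{(\theta-1)^2}\,\theta^{-m_{\rm t}}.$$

Consider the test $xy=0$. Put $y'=y$ if $q>1$, and $y'=1-y$ if $q<1$. At this test step, make the first task free exactly when $x=1$, and the second exactly when $y'=1$. Uniform play is optimal and earns
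$$\alpha\,\sigma(m_{\rm t}+x+y')=\frac{\alpha}{q-1}\Big[1-\theta^{m_{\rm t}}\big(1+(\theta-1)x\big)\big(1+(\theta-1)y'\big)\Big].$$
The coefficient of $xy'$ is $-2\operatorname{sgn}(q-1)$. In both cases, the bonus equals $-2xy$ plus an affine function of $(x,y)$. We cancel the affine function by local rewards of the two tasks.

**Step 3: the writing steps are negligible.** At a writing step, let $P$ be the law of the actions of the original $D$ tasks. By concavity and symmetry of $S_q$, it is optimal to play the auxiliary tasks uniformly and independently of them. The entropy is then
$$\sigma(m_{\rm w})+\theta^{m_{\rm w}}S_q(P).$$
Cancel $\alpha\sigma(m_{\rm w})$ by a local reward. Since $S_q(P)\le2^D/|q-1|$, the remaining bonus lies between $0$ and
$$2(\theta-1)^{-2}\,2^{D-|q-1|m}.$$
For a suitable $m=O(D+\log H)$, this is at most $0.01/H$. Consequently,
$$\widetilde V\le V(\alpha)\le\widetilde V+0.01.$$

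Rounding $\alpha$ and the rewards to polynomially many bits changes $V(\alpha)$ by at most $0.01$. We have obtained a product of polynomially many tasks, each with $O(L)$ states. Its value is at least $0.59$ on yes-inputs and at most $0.36$ on no-inputs. This proves EXP-hardness.

Every language in PSPACE has a public-coin interactive proof with a polynomial-time verifier [18]. In that case $N$, and hence $H$, is polynomial. ∎

### C.2 Proof of Theorem 6

We use the following extension of Feige's theorem [19], proved in [20, Proposition 3.2]. For each fixed small $\delta>0$, given an integer $k$ and a family of subsets of $\{1,\dots,n\}$, each of size $n/k$, it is NP-hard to distinguish these cases:

- **Yes:** some $k$ sets cover all elements, and hence partition them.
- **No:** for every $j\le k$, any $j$ sets cover at most a fraction $1-e^{-j/k}+\delta$ of the elements.

Take $k$ tasks, zero rewards, and $\alpha=q-1$. In the first $\ell$ steps, each task selects a set by binary choices, where $\ell$ is logarithmic in the size of the family. It then cycles through the $n$ elements forever, and is free exactly when the current element belongs to its set.

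Let $j_e$ be the number of tasks whose set contains $e$, and define
$$\mathrm{OPT}=\max_{\text{selections}}\frac1n\sum_e\big[1-(1-p)^{j_e}\big].$$
Choose $H=\lceil(n+\ell)/\delta\rceil$. The selection steps contribute at most $\delta$ to $V(\alpha)/H$. The weight of each element in $V(\alpha)/H$ lies between $(1-\delta)/n$ and $1/((1-\delta)n)$. Thus
$$(1-\delta)\,\mathrm{OPT}\le V(\alpha)/H\le\delta+\mathrm{OPT}/(1-\delta).$$

In the yes case, $\mathrm{OPT}\ge p$.

In the no case, fix a selection and retain each task independently with probability $p$. The objective is the expected fraction of elements covered by the retained tasks. Their number has mean $pk$, so Jensen's inequality gives $\mathrm{OPT}\le1-e^{-p}+\delta=\beta p+\delta$.

Since the rewards vanish, $V(c'\alpha)=c'V(\alpha)$. For small enough $\delta$, a $c'$-approximation with $\varepsilon=1$ distinguishes the two cases. ∎

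### C.3 Proof of Theorem 7

Let $G$ be a graph on $\{1,\dots,n\}$ with independence number $\iota$. Put $\theta=2^{1-q}>1$, $m=\lceil\log_\theta n\rceil$ and $D=2mn$.

Create $2m$ tasks for each vertex $u$. At time $0$, each chooses *in* or *out*. At times $1,\dots,n$ it is free unless it is *blocked*, in which case it has one action:

- an *out* task of $u$ is blocked at time $u$;
- an *in* task of $u$ is blocked at every time $v$ such that $v$ is adjacent to $u$.

Add $O(n)$ auxiliary tasks, of which exactly $\ell_v=\lceil v/(1-q)\rceil$ are free at time $v\le n$. With $\gamma=1/2$, this gives $\gamma^v\theta^{\ell_v}\in[1,2)$. After time $n$, every task has one action.

All rewards are zero, so $V$ is linear in $\alpha$, and we may normalize $\alpha=(1-q)\theta^{-D}$. Time $0$ contributes at most $1$. If $b_v$ tasks are blocked at time $v\ge1$, uniform play contributes
$$\gamma^v\big(\theta^{\ell_v-b_v}-\theta^{-D}\big).$$
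This is at most $2\theta^{-b_v}$, and it is at least $1/2$ when $b_v=0$.

For a lower bound, choose *in* for all tasks of a maximum independent set and *out* elsewhere. Then $b_v=0$ on that set, so $V(\alpha)\ge\iota/2$.

For an upper bound, consider any choices and any edge $uv$. Each task of $u$ is blocked at time $u$ or at time $v$, so $b_u+b_v\ge2m$. The vertices with $b_v<m$ therefore form an independent set. The other vertices contribute at most $2n\theta^{-m}\le2$ in total. Hence
$$\iota/2\le V(\alpha)\le2\iota+3\le5\iota.$$

There are $d=O(n\log n)$ tasks. For large $n$, a $d^{-1+\delta}$-approximation would therefore estimate $\iota$ within a factor $n^{1-\delta/2}$. This is NP-hard by Zuckerman's theorem [21]. ∎

## Appendix D. A Common Action Set

The model of [2] has the same actions at every state. To obtain this form, pad each action set to size $K$ with copies of an available action, and give each copy an extra reward $-M$.

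Suppose that a policy puts mass $\lambda$, at some state, on joint actions containing a copy. Replace each copy by its original. This preserves the transitions, keeps local policies local, and raises the expected reward by at least $M\lambda$. Every action probability changes by at most $\lambda$, so the bonus falls by at most $A\lambda^{\eta}$, where
$$\eta=\min(q,1),\qquad A=\alpha\max(q,1)K^d/|q-1|.$$

Let $\lambda_0=\min\{1,(\varepsilon/(HA))^{1/\eta}\}$ and take $M\ge A/\lambda_0$. Then $A\lambda^\eta-M\lambda\le\varepsilon/H$ for all $\lambda\in[0,1]$. Padding therefore changes both the optimal value and the best local value by at most $\varepsilon$, for every coefficient up to $\alpha$.

The number $M$ needs only polynomially many bits. Hence all our lower bounds hold with a common action set, with these penalties added to the rewards.
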